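\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hc}{\mathcal H}
\newcommand{\xv}{\mathbf x}
\newcommand{\wv}{\mathbf w}
\newcommand{\vv}{\mathbf v}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{K\L{}}

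\begin{document}

\title{\sffamily The Kurdyka-\L ojasiewicz property for supermartingales with a random limit:\\
Sharp summability and moment bounds in a non-convex setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that the values of a Kurdyka-\L ojasiewicz (\KL) function along a process form a supermartingale. Fest, Repetti and Chouzenoux showed that the conditional decrements, divided by the gradient norms, are then summable, under a hypothesis which forces the limit value to be known at time zero. We extend their theorem to random limits. It is enough that a conditional moment of the increments be dominated by the drift at some non-increasing noise scale, and that this scale be added to the gradient norm. The added term is of the smallest possible order, and the admissible moments are characterized by a Dini condition. When the \KL{} inequality is two-sided, as for analytic or definable functions, the series restricted to a sublevel set has bounded expectation from the first iteration on, and even an exponential moment if the errors are bounded. As an application, we bound the weighted sum of gradient norms of biased and preconditioned stochastic gradient descent (SGD), for arbitrary desingularization functions.
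\end{abstract}

\noindent\textbf{Keywords.} Supermartingales, non-convex optimization, Kurdyka-\L ojasiewicz property, stochastic gradient descent.

\noindent\textbf{MSC.} 60G42, 65K05, 90C15, 90C26.

\section{Introduction}

This article is concerned with stochastic algorithms for the problem
\begin{equation}\label{eq:pb}
\underset{w\in\R^N}{\text{minimize}}\quad F(w),
\end{equation}
where $F$ is continuously differentiable and need not be convex. For deterministic descent methods, the \KL{} property \cite{Kur} turns the decrease of a Lyapunov function into a bound on the length of the trajectory \cite{ABS,BST}. We study what remains of this principle when the decrease only holds in conditional expectation, and when different runs may end at different critical levels.

\paragraph{Supermartingales and \KL{} theory.}
Let $V$ be a coercive $C^1$ function with the \KL{} property, and let $Y_k=V(\xv_k)$ be a supermartingale with limit $Y_\infty$. The main result of Fest, Repetti and Chouzenoux \cite[Theorem 4.3]{FRC} is that, almost surely (a.s.),
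\begin{equation}\label{eq:FRC}
\sum_{k=0}^{+\infty}\frac{d_k}{\|\nabla V(\xv_k)\|}<+\infty,
\qquad\text{where } d_k=Y_k-\E[Y_{k+1}|\Fc_k],
\end{equation}
together with a bound in expectation on the tail of this series after a random index. They assume that the gradients do not vanish, that $Y_\infty$ takes finitely many values, and that
\begin{equation}\label{eq:above}
(\forall k\in\N)\quad Y_k\ge \E[Y_\infty|\Fc_k]\ge Y_\infty\quad\text{a.s.},
\end{equation}
with one of the two inequalities strict. The last two members of \eqref{eq:above} have the same expectation, so they are a.s.\ equal. Hence \eqref{eq:above} makes $Y_\infty$ measurable at time zero, and the process never goes below it. This excludes any algorithm which, from a given starting point, can end at two different levels. The same remark shows that the strict form of the second inequality, which is used for SGD in \cite[Section 6]{FRC}, is never satisfied.

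\paragraph{Non-convex stochastic optimization and \L ojasiewicz theory.}
Random limits have been handled for particular schemes, mostly with power desingularization functions. After Tadi\'c \cite{Tad} and Bena\"im \cite{Ben}, Dereich and Kassing \cite{DK} proved that bounded SGD trajectories converge for step-sizes $k^{-\gamma}$, $\gamma>2/3$, if the noise has enough moments. They control the undershoots of a critical level, and they obtain moment estimates near such a level. Qiu, Ma and Milzarek \cite{QMM} only need bounded variance, and non-increasing step-sizes such that
\begin{equation}\label{eq:QMM}
\sum_k\alpha_k=+\infty\quad\text{and}\quad
\sum_{k}\alpha_k^2\Big(\sum_{i\le k}\alpha_i\Big)^{r}<+\infty\ \text{ for some }r>1.
\end{equation}
Their method became an abstract framework in \cite{QMLM}, whose input is a descent inequality with errors along each trajectory. Louzi \cite{Lou} gives high-probability rates for biased SGD. Recently, Atenas, Jofr\'e, P\'erez-Aros and Torregrosa-Bel\'en \cite{AJPT} treated a proximal method with growing samples under the \KL{} property, again through a perturbed descent along trajectories. We are not aware of an earlier counterpart of \eqref{eq:FRC} for general supermartingales with a random limit.

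\paragraph{Contributions.}
We replace \eqref{eq:above} by a condition on one step of the process. Its simplest instance is
\begin{equation}\label{eq:simple}
\E[(Y_{k+1}-Y_k)^2|\Fc_k]\le\tau_k d_k,
\end{equation}
where the \emph{noise scale} $(\tau_k)_{k\in\N}$ is positive, adapted and non-increasing. With no assumption on $Y_\infty$ or on the desingularization functions, Theorem~\ref{th:main} then gives
\begin{equation}\label{eq:new}
\sum_{k=0}^{+\infty}\frac{d_k}{\|\nabla V(\xv_k)\|+\tau_k}<+\infty\quad\text{a.s.}
\end{equation}
The full statement allows additive errors and heavy tails, and it contains \cite[Theorem 4.3]{FRC} (Remark~\ref{rem:FRC}). For two-sided \KL{} functions it also bounds the expectation and an exponential moment of the series on each sublevel set. These bounds start at $k=0$, cover all the critical levels that the process crosses, and do not degrade with the noise scale in the absence of errors.

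Proposition~\ref{prop:sharp} shows that the term $\tau_k$ in \eqref{eq:new}, the moment condition and the condition on the errors are all optimal. In particular, \eqref{eq:FRC} is false if \eqref{eq:above} is simply deleted. For SGD with non-increasing step-sizes, we deduce that $\sum_k\alpha_k\|\nabla F(\wv_k)\|<+\infty$, which is the goal set in \cite[Section 5.2]{FRC}, under the sharp condition $\sum_k\alpha_k^{3/2}<+\infty$.

\paragraph{Article outline.}
Section~\ref{sec2} contains the assumptions. In Section~\ref{sec3} we continue desingularization functions below a critical level. The main theorem and its optimality are proved in Section~\ref{sec4}. Sections~\ref{sec5} and~\ref{sec6} deal with SGD, and Section~\ref{sec7} discusses the limits of the approach.

\paragraph{Notation.}
$\Hc$ is a finite-dimensional Euclidean space. We work on a filtered probability space $(\Omega,\Fc,(\Fc_k)_{k\in\N},\Pb)$ and write $\E_k=\E[\cdot|\Fc_k]$. Relations between random variables are meant a.s. We set $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. A critical value of $V$ is a number $V(x)$ with $\nabla V(x)=0$.

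\section{Standing assumptions and preliminary results}\label{sec2}

Let $V\colon\Hc\to\R$, and let $(\xv_k)_{k\in\N}$ be an adapted process in $\Hc$. We write
\[
Y_k=V(\xv_k),\qquad G_k=\|\nabla V(\xv_k)\|.
\]

\subsection{Assumptions}

For $\zeta\in(0,+\infty]$, let $\Phi_\zeta$ be the set of continuous concave functions $\varphi\colon[0,\zeta)\to\R_+$ that vanish at $0$ and are $C^1$, with $\varphi'>0$, on $(0,\zeta)$.

\begin{definition}
A differentiable function $V$ has the \emph{\KL{} property} if, for each $\tilde x\in\Hc$, there are $\zeta>0$ and $\varphi\in\Phi_\zeta$ such that $\|\nabla V(x)\|\,\varphi'(V(x)-V(\tilde x))\ge1$ for all $x$ near $\tilde x$ with $0<V(x)-V(\tilde x)<\zeta$. The property is \emph{two-sided} if $-V$ has it too.
\end{definition}

Real analytic functions, and $C^1$ functions definable in an o-minimal structure, have the two-sided property \cite{Kur}.

\begin{definition}
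A \emph{gauge} is a non-decreasing function $\theta\colon\R_+\to\R_+$ such that $\theta(t)=t$ on $[0,1]$ and $\theta(t)/t$ is non-increasing on $(0,+\infty)$.
\end{definition}

\begin{assumption}\label{ass:V}
$V$ is $C^1$, coercive, and has the \KL{} property.
\end{assumption}

\begin{assumption}\label{ass:X}\
\begin{enumerate}
\item For each $k\in\N$ there are $\Fc_{k+1}$-measurable variables $\eta_{k+1}$, integrable, and $e_{k+1}\ge0$ such that
\begin{equation}\label{eq:descent}
Y_{k+1}\le Y_k+\eta_{k+1}+e_{k+1}\quad\text{and}\quad d_k:=-\E_k[\eta_{k+1}]\ge0 .
\end{equation}
We set $b_k:=\E_k[e_{k+1}]$.
\item There are a gauge $\theta$, a constant $\kappa\ge1$, a positive adapted process $(\tau_k)_{k\in\N}$ and an $\Fc_0$-measurable level $L\in(-\infty,+\infty]$ such that, for each $k\in\N$,
\begin{equation}\label{eq:noise}
\E_k\Big[|\eta_{k+1}|\,\theta\Big(\frac{|\eta_{k+1}|}{\tau_k}\Big)\one_{\{\min(Y_k,\,Y_k+\eta_{k+1})<L\}}\Big]\le\kappa\, d_k .
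\end{equation}
\item $(\tau_k)_{k\in\N}$ is non-increasing and $\sum_k b_k/\tau_k<+\infty$.
\item The gauge satisfies the Dini condition $\displaystyle\int_1^{+\infty}\frac{dt}{t\,\theta(t)}<+\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:ass}\
\begin{enumerate}
\item For a supermartingale one can take $\eta_{k+1}=Y_{k+1}-Y_k$ and $e_{k+1}=0$. Then \eqref{eq:simple} is \eqref{eq:noise} with $\theta(t)=t$, $\kappa=1$ and $L=+\infty$.
\item In applications $L=+\infty$, and the indicator equals $1$. A finite $L$ is useful when the limit is known to be at most $L$, since nothing is then required of the moves above $L$.
\item No variance is needed. The gauge $\min(t,t^{r-1})$, $r\in(1,2]$, covers the condition $\E_k|\eta_{k+1}|^r\le\kappa\tau_k^{r-1}d_k$. The gauge $\min(t,(1+\log^+t)^\gamma)$, $\gamma>0$, satisfies the Dini condition exactly when $\gamma>1$.
\item Assumption~\ref{ass:X} remains true if $(\tau_k)_{k\in\N}$ is replaced by a larger adapted non-increasing process.
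\end{enumerate}
\end{remark}

\subsection{Preliminary results}

\begin{proposition}\label{prop:RS}
Under Assumptions~\ref{ass:V} and~\ref{ass:X}, a.s., $(Y_k)_{k\in\N}$ has a finite limit $Y_\infty$, $\sum_kd_k<+\infty$, and $(\xv_k)_{k\in\N}$ is bounded.
\end{proposition}

\begin{proof}
We have $Y_k\ge\min V$, $\E_k[Y_{k+1}]\le Y_k-d_k+b_k$ and $\sum_kb_k\le\tau_0\sum_kb_k/\tau_k<+\infty$. The first two claims are thus the conclusion of the Robbins-Siegmund theorem \cite{RS}. The third follows from coercivity.
\end{proof}

The next result is the uniformization argument of \cite[Lemma 6]{BST}, applied to a whole level set.

\begin{proposition}\label{prop:level}
Let Assumption~\ref{ass:V} hold and let $c\in\R$. There are $\zeta>0$ and a non-increasing function $p\colon(0,+\infty)\to\R_+$, with $\int_0^{+\infty}p\le1$, such that
\begin{equation}\label{eq:level}
\|\nabla V(x)\|\;p(|V(x)-c|)\ge1
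\end{equation}
whenever $0<V(x)-c<\zeta$. If the \KL{} property is two-sided, they can be chosen so that \eqref{eq:level} holds whenever $0<|V(x)-c|<\zeta$. In both cases, $V$ has at most countably many critical values.
\end{proposition}

\begin{proof}
Cover the compact, possibly empty, set $\{V=c\}$ by finitely many open \KL{} neighbourhoods $\mathcal V_i$ of its points, with functions $\varphi_i\in\Phi_{\zeta_i}$. In the two-sided case we intersect the neighbourhoods and add the functions given by $V$ and $-V$. As $\zeta\downarrow0$, the compact sets $\{|V-c|\le\zeta\}\setminus\bigcup_i\mathcal V_i$ decrease to the empty set, so they are empty for small $\zeta$. Choose such a $\zeta$ with $\zeta<\zeta_i$ for all $i$ and $\sum_i\varphi_i(\zeta)\le1$. Take $p=\sum_i\varphi_i'$ on $(0,\zeta)$ and $p=0$ elsewhere.

By \eqref{eq:level}, the interval $(c,c+\zeta)$ contains no critical value. The intervals attached to distinct critical values are therefore disjoint, and there are at most countably many of them.
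\end{proof}

\section{Desingularization across a critical level}\label{sec3}

\subsection{Limitation of concave desingularization functions}

The proof of \eqref{eq:FRC} applies Jensen's inequality to $\varphi(Y_k-c)$, where $c$ is the limit. If the process can pass below $c$, then $\varphi$ has to be continued to negative arguments, and a concave continuation cannot be bounded. We use a bounded convex continuation instead. It creates a loss in Jensen's inequality, which will be compensated by half of the drift.

For $\theta(t)=t$, the continuation is essentially the function $z\mapsto1/(1-z)$ behind the Dubins-Savage inequality \cite{DS}; see also \cite{Haj}. Here it is adapted to a general gauge, joined to an arbitrary desingularization function, and rescaled with the noise.

\subsection{Proposed continuation}

Fix $\kappa\ge1$ and a gauge $\theta$ satisfying the Dini condition. Set $\Theta(t)=t\theta(t)$. The two monotonicity properties of a gauge give
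\begin{equation}\label{eq:gauge}
\Theta(t)\le (t/s)^2\,\Theta(s)\quad(0<s\le t),\qquad
\min(1,t/a)\le\theta(t)/\theta(a)\quad(t\ge0,\ a>0).
\end{equation}
The Dini condition implies $\theta(t)\to+\infty$. We can thus fix $a\ge1$ such that
\[
\theta(a)\ge12\kappa\quad\text{and}\quad\frac1{\Theta(a)}+\int_a^{+\infty}\frac{dt}{\Theta(t)}\le\frac1{8\kappa}.
\]
We define
\begin{equation}\label{eq:q}
q(z)=\frac{\Theta(a)}{\Theta(a-z)}\quad(z\le0),\qquad m=1+\int_{-\infty}^0q\le\frac{\Theta(a)}{8\kappa}.
\end{equation}
The function $q$ is positive and non-decreasing, $q(0)=1$, and $q(-1)\ge1/4$ by \eqref{eq:gauge}. The constant $m$ depends only on $\theta$ and $\kappa$.

\begin{lemma}\label{lem:test}
Let $w\colon\R\to[0,1]$ be equal to $q$ on $(-\infty,0]$ and non-increasing on $[0,+\infty)$, with $\int_0^{+\infty}w\le1$. Then, for all $z,h\in\R$,
\[
\int_z^{z+h}w(s)\,ds\le w(z)\Big(h+\frac{\Theta(|h|)}{2\kappa}\one_{\{\min(z,z+h)<0\}}\Big).
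\]
\end{lemma}

\begin{proof}
Let $\rho=\int_z^{z+h}(w(s)-w(z))\,ds$. If $z$ and $z+h$ are both non-negative, then $\rho\le0$ by monotonicity. In the other cases we have to show that $\rho\le w(z)\Theta(|h|)/(2\kappa)$. We use the inequality
\begin{equation}\label{eq:ratio}
w(t)\le w(s)\Big(\frac{a+s^-}{a+t^-}\Big)^2\qquad(s\le t).
\end{equation}
It is clear for $s\ge0$. For $s<0$, it follows from $w(t)\le\Theta(a)/\Theta(a+t^-)$ and \eqref{eq:gauge}.

\emph{Case $h<0$.} For $s\in[z+h,z]$, \eqref{eq:ratio} gives $w(s)\ge w(z)(1+|h|/a)^{-2}\ge w(z)(1-2|h|/a)$. Since also $w(s)\ge0$, we get from \eqref{eq:gauge}
\[
\rho=\int_{z+h}^z(w(z)-w(s))\,ds\le2w(z)|h|\min(1,|h|/a)\le\frac{2w(z)\Theta(|h|)}{\theta(a)} .
\]

\emph{Case $z<0$ and $0\le h\le(a-z)/2$.} Put $u=h/(a-z)\le\min(1/2,h/a)$. For $t\in[z,z+h]$ we have $a+t^-\ge a-z-h$. So \eqref{eq:ratio} gives $w(t)\le w(z)(1-u)^{-2}\le w(z)(1+6u)$, and
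\[
\rho\le6w(z)hu\le\frac{6w(z)\Theta(h)}{\theta(a)} .
\]
In these two cases the claim follows from $\theta(a)\ge12\kappa$.

\emph{Case $z<0$ and $h>(a-z)/2$.} By \eqref{eq:gauge}, $\Theta(h)\ge\Theta(a-z)/4$, that is, $w(z)\Theta(h)\ge\Theta(a)/4$. Hence, by \eqref{eq:q},
\[
\rho\le\int_\R w\le m\le\frac{\Theta(a)}{8\kappa}\le\frac{w(z)\Theta(h)}{2\kappa}.\qedhere
\]
\end{proof}

Let now $p\colon(0,+\infty)\to\R_+$ be non-increasing with $\int_0^{+\infty}p\le1$. The choice $p=0$ is allowed. For $y\in\R$ and $\tau>0$ we set
\begin{equation}\label{eq:Psi}
W(y,\tau)=\begin{cases}q(y/\tau)/\tau&\text{if }y\le0,\\ \min(p(y),1/\tau)&\text{if }y>0,\end{cases}
\qquad\Psi(y,\tau)=\int_y^{+\infty}W(s,\tau)\,ds .
\end{equation}

\begin{proposition}\label{prop:Psi}
The function $\Psi$ takes values in $[0,m]$. It is non-increasing in each variable and $(1/\tau)$-Lipschitz in $y$. Moreover, for all $y,\eta\in\R$ and $\tau>0$,
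\begin{equation}\label{eq:Psiineq}
\Psi(y,\tau)-\Psi(y+\eta,\tau)\le W(y,\tau)\Big(\eta+\frac{|\eta|\,\theta(|\eta|/\tau)}{2\kappa}\one_{\{\min(y,y+\eta)<0\}}\Big).
\end{equation}
\end{proposition}

\begin{proof}
We have $0\le W(\cdot,\tau)\le1/\tau$ and $\int_\R W(\cdot,\tau)\le m$, which gives the range and the properties in $y$. Monotonicity in $\tau$ is clear for $y\ge0$. For $y<0$ it follows from $\Psi(y,\tau)=\Psi(0,\tau)+\int_{y/\tau}^0q$. Finally, \eqref{eq:Psiineq} is Lemma~\ref{lem:test} for $w(s)=\tau W(\tau s,\tau)$, $z=y/\tau$ and $h=\eta/\tau$.
\end{proof}

Because of the monotonicity in $\tau$, a decrease of the noise scale produces no error term in what follows. This is why \eqref{eq:new} holds without any logarithmic correction.

\section{A summability result for random limits}\label{sec4}

\subsection{A technical lemma at a fixed level}

\begin{lemma}\label{lem:one}
Let Assumptions~\ref{ass:V} and~\ref{ass:X} hold with $\E[\sum_kb_k/\tau_k]<+\infty$, and set $B_n=\E_n[\sum_{k\ge n}b_k/\tau_k]$. Let $c\in\R$ satisfy $c\le L$ a.s.
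\begin{enumerate}
\item For every function $W$ of the form \eqref{eq:Psi} and every $n\in\N$,
\begin{equation}\label{eq:one}
\E_n\Big[\sum_{k\ge n}W(Y_k-c,\tau_k)\,d_k\Big]\le2(m+B_n).
\end{equation}
\item A.s.\ on $\{Y_\infty\ge c\}$, we have $(c-Y_k)^+/\tau_k\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Z_k=\Psi(Y_k-c,\tau_k)$. By Proposition~\ref{prop:Psi}, $\tau_{k+1}\le\tau_k$ and \eqref{eq:descent},
\[
Z_{k+1}\ge\Psi(Y_{k+1}-c,\tau_k)\ge\Psi(Y_k-c+\eta_{k+1},\tau_k)-e_{k+1}/\tau_k .
\]
We apply \eqref{eq:Psiineq} and condition on $\Fc_k$. The factor $W(Y_k-c,\tau_k)$ is finite and $\Fc_k$-measurable. Since $c\le L$, the indicator in \eqref{eq:Psiineq} is at most the one in \eqref{eq:noise}. Therefore
\begin{equation}\label{eq:sub}
\E_k[Z_{k+1}]\ge Z_k+\tfrac12W(Y_k-c,\tau_k)\,d_k-b_k/\tau_k .
\end{equation}
Conditioning on $\Fc_n$, summing over $k\ge n$ and using $0\le Z_k\le m$ gives \eqref{eq:one}.

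(ii) Take $p=0$. Then $\Psi(y,\tau)=Q(y^-/\tau)$, where $Q(u)=\int_{-u}^0q$ is continuous and strictly increasing, with $Q(0)=0$. Fix $c'<c$ and use \eqref{eq:sub} at the level $c'$. For $j\ge n$ this gives
\[
Q\big((c'-Y_n)^+/\tau_n\big)\le\E_n\big[Q\big((c'-Y_j)^+/\tau_j\big)\big]+B_n\le m\,\Pb\big(\textstyle\inf_{i\ge j}Y_i<c'\,\big|\,\Fc_n\big)+B_n .
\]
As $j\to+\infty$, the events on the right decrease to a subset of $\{Y_\infty<c\}$. Letting $j\to+\infty$, and then $c'\uparrow c$ along a sequence, we obtain
\[
Q\big((c-Y_n)^+/\tau_n\big)\le m\,\Pb(Y_\infty<c\,|\,\Fc_n)+B_n .
\]
By L\'evy's zero-one law, the first term on the right tends to $0$ a.s.\ on $\{Y_\infty\ge c\}$. The process $(B_n)_{n\in\N}$ is a non-negative supermartingale with $\E[B_n]\to0$, so it tends to $0$ a.s. The claim follows.
\end{proof}

Part (ii) plays the role of \eqref{eq:above}: the level is approached from above up to an error $o(\tau_k)$. The idea that a marked undershoot makes convergence to a level unlikely is due, for SGD, to Dereich and Kassing \cite{DK}.

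\subsection{Main result}

For $R\in\R$, let
\[
S_R=\sum_{k=0}^{+\infty}\frac{d_k}{G_k+\tau_k}\one_{\{Y_k\le R\}} .
\]

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:V} and~\ref{ass:X} hold.
\begin{enumerate}
\item A.s.\ on $\{Y_\infty\le L\}$, and so a.s.\ if $L=+\infty$,
\begin{equation}\label{eq:main}
\sum_{k=0}^{+\infty}\frac{d_k}{\|\nabla V(\xv_k)\|+\tau_k}<+\infty .
\end{equation}
\item Suppose that $L=+\infty$ and that the \KL{} property is two-sided. For each $R\in\R$ there is $K>0$, depending only on $V$, $R$, $\theta$ and $\kappa$, such that
\[
\E[S_R]\le K\Big(1+\E\Big[\sum_{k=0}^{+\infty}\frac{b_k}{\tau_k}\Big]\Big).
\]
\item In the setting of \textup{(ii)}, if $\sum_kb_k/\tau_k\le\bar b$ a.s.\ for a constant $\bar b$, then
\[
\E\Big[\exp\Big(\frac{S_R}{2K(1+\bar b)}\Big)\Big]\le2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Given $c\in\R$, let $\zeta$ and $p$ be as in Proposition~\ref{prop:level}, and let $W$ be given by \eqref{eq:Psi}. We first note that
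\begin{equation}\label{eq:compare}
-\tau_k\le Y_k-c<\zeta\quad\Longrightarrow\quad\frac1{G_k+\tau_k}\le4\,W(Y_k-c,\tau_k).
\end{equation}
Indeed, if $Y_k>c$, then $1/G_k\le p(Y_k-c)$, so that $1/(G_k+\tau_k)\le\min(p(Y_k-c),1/\tau_k)$. If $Y_k\le c$, then $W(Y_k-c,\tau_k)\ge q(-1)/\tau_k\ge1/(4\tau_k)$.

\smallskip
(i) By Proposition~\ref{prop:RS}, almost every trajectory is bounded, and its cluster points lie in $\{V=Y_\infty\}$. If $Y_\infty$ is not a critical value, it follows that $\liminf_kG_k>0$, and \eqref{eq:main} results from $\sum_kd_k<+\infty$. Since the critical values are countable, it remains to prove \eqref{eq:main} a.s.\ on $\{Y_\infty=c\le L\}$ for a fixed $c\in\R$.

For $l\in\N$, let $\sigma_l$ be the first $k\in\N$ such that $L<c$ or $\sum_{j\le k}b_j/\tau_j>l$. This is a stopping time. The stopped process $(\xv_{k\wedge\sigma_l})_{k\in\N}$ satisfies Assumption~\ref{ass:X}, with $\eta_{k+1}$ and $e_{k+1}$ multiplied by $\one_{\{k<\sigma_l\}}$ and with $c$ in place of $L$. For this process, $\sum_kb_k/\tau_k\le l$. Moreover, a.s.\ on $\{c\le L\}$, we have $\sigma_l=+\infty$ for some $l$. We may therefore assume that the hypotheses of Lemma~\ref{lem:one} hold.

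By Lemma~\ref{lem:one}(ii), a.s.\ on $\{Y_\infty=c\}$, we have $-\tau_k\le Y_k-c<\zeta$ for all large $k$. By Lemma~\ref{lem:one}(i), $\sum_kW(Y_k-c,\tau_k)d_k<+\infty$ a.s. Now \eqref{eq:compare} gives \eqref{eq:main}.

\smallskip
(ii) We may assume that $\E[\sum_kb_k/\tau_k]<+\infty$ and $R\ge\min V$. Fix $n\in\N$ and $c\in\R$, and take $\zeta$ and $p$ from the two-sided case of Proposition~\ref{prop:level}. By \eqref{eq:compare} and \eqref{eq:one},
\begin{equation}\label{eq:upper}
\E_n\Big[\sum_{k\ge n}\frac{d_k}{G_k+\tau_k}\one_{\{-\tau_k\le Y_k-c<\zeta\}}\Big]\le8(m+B_n).
\end{equation}
We turn to the indices for which $\tau_k<c-Y_k<\zeta$. For $j\in\N$, put $\ell_j=2^{-j}\zeta$ and
\[
A_{j,k}=\{\tau_k\le\ell_j,\ 0\le c-Y_k\le\ell_j\}.
\]
By Remark~\ref{rem:ass}(iv), \eqref{eq:one} holds for the noise scale $\max(\tau_k,\ell_j)$, and this change does not increase $B_n$. On $A_{j,k}$ we have $W(Y_k-c,\max(\tau_k,\ell_j))\ge1/(4\ell_j)$. Hence
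\[
\E_n\Big[\sum_{k\ge n}d_k\one_{A_{j,k}}\Big]\le8\ell_j(m+B_n).
\]
If $\tau_k<c-Y_k<\zeta$, choose $j$ with $\ell_{j+1}<c-Y_k\le\ell_j$. Then $A_{j,k}$ occurs, and $1/G_k\le p(\ell_{j+1})$ by \eqref{eq:level}. Since $\ell_j=4(\ell_{j+1}-\ell_{j+2})$ and $p$ is non-increasing, $\sum_j\ell_jp(\ell_{j+1})\le4\int_0^{+\infty}p\le4$. Consequently,
\begin{equation}\label{eq:lower}
\E_n\Big[\sum_{k\ge n}\frac{d_k}{G_k+\tau_k}\one_{\{\tau_k<c-Y_k<\zeta\}}\Big]\le32(m+B_n).
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower}, the indices with $|Y_k-c|<\zeta$ contribute at most $40(m+B_n)$. The compact interval $[\min V,R]$ is covered by a finite number $J$ of such intervals $(c-\zeta,c+\zeta)$, and $J$ depends only on $V$ and $R$. Let $D_k$ be the $k$-th term of $S_R$ and let $K=40mJ$. Since $m\ge1$, we obtain
\begin{equation}\label{eq:cond}
(\forall n\in\N)\quad\E_n\Big[\sum_{k\ge n}D_k\Big]\le K(1+B_n).
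\end{equation}
Taking expectations for $n=0$ proves (ii).

\smallskip
(iii) We use the classical energy argument \cite{Gar}. Each $D_k$ is non-negative and $\Fc_k$-measurable, and $B_n\le\bar b$. For $j\ge1$,
\[
S_R^{\,j}\le j!\sum_{k_1\le\dots\le k_j}D_{k_1}\cdots D_{k_j}.
\]
Condition on $\Fc_{k_{j-1}}$, apply \eqref{eq:cond} to the sum over $k_j$, and iterate. This gives $\E[S_R^{\,j}]\le j!\,K^j(1+\bar b)^j$. Summing the exponential series concludes the proof.
\end{proof}

\begin{remark}\label{rem:FRC}
Theorem~\ref{th:main}(i) implies \cite[Theorem 4.3]{FRC}. Under the hypotheses of that theorem, take
\[
\eta_{k+1}=Y_{k+1}-Y_k,\quad e_{k+1}=0,\quad L=\E_0[Y_\infty],\quad\tau_k=\min_{j\le k}G_j>0 .
\]
By \eqref{eq:above}, $Y_\infty=L<Y_k$ for all $k$. The indicator in \eqref{eq:noise} thus vanishes, and Assumption~\ref{ass:X} holds. As $\tau_k\le G_k$, \eqref{eq:main} gives \eqref{eq:FRC}.

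The bound in expectation of \cite{FRC} says that, for some $\varphi\in\Phi_{+\infty}$, the tail of \eqref{eq:FRC} after some a.s.\ finite random index has mean at most $\E[\varphi(Y_0-Y_\infty)]$. It follows from \eqref{eq:FRC}: take the first positive index after which the tail is at most $1$, and a linear $\varphi$ with a large enough slope. Parts (ii) and (iii) of Theorem~\ref{th:main} involve no such index.
\end{remark}

\subsection{Optimality of the result}

One polynomial suffices to show that the three quantitative features of Theorem~\ref{th:main}(i) cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $V(x)=3x^4+4x^3$ on $\Hc=\R$. In each case below, there is a process which satisfies Assumption~\ref{ass:X}\textup{(i)--(ii)}, with $\kappa=1$ and $L=+\infty$, and has the stated properties.
\begin{enumerate}
\item \emph{(Denominator.)} Let $\theta$ be any gauge. Let $\tau_k\in(0,1]$ and $\delta_k\ge0$ be deterministic, with $\liminf_k\delta_k/\tau_k=0$. Then one can have $e_{k+1}=0$ and $G_k>0$ for all $k$, and $\sum_kd_k/(G_k+\delta_k)=+\infty$ with probability at least $1/2$.
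\item \emph{(Moments.)} Let $\theta$ be any gauge that fails the Dini condition. Then one can have $e_{k+1}=0$ for all $k$, a deterministic scale $\tau_k\downarrow0$, and divergence in \eqref{eq:main} with probability at least $1/2$.
\item \emph{(Errors.)} Let $\theta$ be any gauge. Let $\tau_k>0$ and $\epsilon_k\ge0$ be deterministic, with $\sum_k\epsilon_k/\tau_k=+\infty$. Then one can have $b_k\le\epsilon_k$ for all $k$, and divergence in \eqref{eq:main} a.s.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $V'(x)=12x^2(x+1)$, the function $V$ is an increasing bijection of $[-1,+\infty)$. It is thus enough to construct $(Y_k)_{k\in\N}$ in this interval, with its natural filtration. We then have $G_k=s(Y_k)$, where $s=V'\circ V^{-1}$ is continuous and vanishes only at $-1$ and $0$. In (i) and (ii) we take $\eta_{k+1}=Y_{k+1}-Y_k$.

(i) Choose $1\le k_1<k_2<\cdots$ with $\delta_{k_i}\le4^{-i}\tau_{k_i}$, and a decreasing sequence $y_k\in(0,\tau_k)$ with $s(y_k)\le4^{-k}\tau_k$. The process follows $Y_k=y_k$ until it drops. A drop can only occur at a time $k=k_i$, where it has conditional probability $2^{-i-1}$, and it leads to $Y_{k+1}=y_k-\tau_k\in(-1,0)$. After a drop, we let $Y_{k+1}=Y_k-\tau_k(1+Y_k)/2$.

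Then $Y_k\notin\{-1,0\}$, so $G_k>0$. Also $0\le-\eta_{k+1}\le\tau_k$, which gives \eqref{eq:noise}. With probability at least $1-\sum_{i\ge1}2^{-i-1}=1/2$ there is no drop. On this event,
\[
\frac{d_{k_i}}{G_{k_i}+\delta_{k_i}}\ge\frac{2^{-i-1}\tau_{k_i}}{2\cdot4^{-i}\tau_{k_i}}=2^{i-2}.
\]

(ii) Let $\pi_j=1/(8j\theta(j))\le1/(8j)$ for $j\ge1$. Since $\sum_j\pi_j=+\infty$, there are integers $2\le N_1<N_2<\cdots$ such that $\prod_{j=1}^{N_i-1}(1-\pi_j)\le2^{-i-1}$. Divide time into consecutive blocks of $N_1,N_2,\dots$ steps. In block $i$, put $h=1/N_i$ and $\tau_k=2h$.

Let $Y_0=0$. If the process starts block $i$ at $0$, its first step is to $-h$. From $-jh$, with $1\le j<N_i$, it jumps to $0$ with probability $\pi_j$, and to $-(j+1)h$ otherwise. After a return to $0$ it waits for the next block. If it reaches $-1$, it stays there forever.

At the state $-jh$, we have $d_k=h(1-(j+1)\pi_j)\ge3h/4$, while the left side of \eqref{eq:noise} is at most
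\[
h\,\theta(1/2)+\pi_j\,jh\,\theta(j/2)\le h/2+h/8 .
\]
At the first step of a block started from $0$, we have $d_k=h$, and the left side of \eqref{eq:noise} is $h/2$. All other steps are null. Hence \eqref{eq:noise} holds. With probability at least $1/2$, the process never reaches $-1$. Every block then starts at $0$, where $G_k=0$, and its first step contributes $1/2$ to \eqref{eq:main}.

(iii) Take $\xv_k=0$ and $e_{k+1}=-\eta_{k+1}=\min(\epsilon_k,\tau_k)$. The series is $\sum_k\min(\epsilon_k/\tau_k,1)=+\infty$.
\end{proof}

For $\tau_k=1$ and $\delta_k=0$, the process in (i) has its limit in $\{-1,0\}$. It satisfies all the hypotheses of \cite[Theorem 4.3]{FRC} except \eqref{eq:above}, and \eqref{eq:FRC} fails. More generally, the admissible denominators are now known exactly, even for noise scales that are not monotone.

\begin{corollary}
Let $\theta$ be a gauge satisfying the Dini condition. Let $\tau_k\in(0,1]$ and $\delta_k>0$ be deterministic, with $(\delta_k)_{k\in\N}$ non-increasing. The following are equivalent.
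\begin{enumerate}
\item $\sum_kd_k/(G_k+\delta_k)<+\infty$ a.s., for every $V$ satisfying Assumption~\ref{ass:V} and every process satisfying \eqref{eq:descent} and \eqref{eq:noise} with $e_{k+1}=0$ and $L=+\infty$.
\item $\sup_k\tau_k/\delta_k<+\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $\tau_k\le C\delta_k$ for all $k$, apply Theorem~\ref{th:main}(i) with the noise scale $C\delta_k$. Otherwise, apply Proposition~\ref{prop:sharp}(i).
\end{proof}

\section{Building a Lyapunov function for generic SGD}\label{sec5}

We return to \eqref{eq:pb}. Starting from a deterministic point $\wv_0$, consider
\begin{equation}\label{eq:SGD}
(\forall k\in\N)\quad\wv_{k+1}=\wv_k-\alpha_k\vv_k,
\end{equation}
where $\vv_k$ is $\Fc_{k+1}$-measurable. We write $F^*=\inf F$, $H_k=1+F(\wv_k)-F^*$ and $g_k=\|\nabla F(\wv_k)\|$.

\subsection{Assumptions}

\begin{assumption}\label{ass:SGD}\
\begin{enumerate}
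\item $F$ is coercive, has the \KL{} property, and $\nabla F$ is $\beta$-Lipschitz.
\item There are $\mu,M>0$ such that $\langle\nabla F(\wv_k),\E_k[\vv_k]\rangle\ge\mu g_k^2$ and $\E_k\|\vv_k\|^2\le MH_k$ for all $k$.
\item The step-sizes are deterministic, and $0\le\alpha_k\le\bar\alpha_k$ for a non-increasing sequence $(\bar\alpha_k)_{k\in\N}$ in $(0,1]$ such that $\Sigma:=\sum_k\alpha_k\sqrt{\bar\alpha_k}<+\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}
For positive non-increasing step-sizes we take $\bar\alpha_k=\alpha_k$, so that $\Sigma=\sum_k\alpha_k^{3/2}$. Item (ii) covers the preconditioned directions $\vv_k=\mathbf U_k\mathbf f_k$ of \cite[Section 5]{FRC}, when the symmetric $\Fc_k$-measurable matrices $\mathbf U_k$ have their spectra in a fixed compact subset of $(0,+\infty)$. Indeed, that paper assumes the first inequality in a preconditioned form, and $\E_k\|\mathbf f_k\|^2\le A(F(\wv_k)-F^*)+Bg_k^2+C$. This implies the second inequality, because $g_k^2\le2\beta(F(\wv_k)-F^*)$.
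\end{remark}

\subsection{A logarithmic Lyapunov function}

Taking a logarithm absorbs the growth of the variance, so the state space need not be enlarged.

\begin{proposition}\label{prop:Lya}
Let Assumption~\ref{ass:SGD} hold. Then $V=\log(1+F-F^*)$ and $\xv_k=\wv_k$ satisfy Assumptions~\ref{ass:V} and~\ref{ass:X}, with $\theta(t)=t$, $\kappa=\max(1,M/\mu)$, $L=+\infty$ and $\tau_k=\sqrt{\bar\alpha_k}$. If the \KL{} property of $F$ is two-sided, so is that of $V$. Moreover,
\begin{equation}\label{eq:Lya}
\sum_k\frac{b_k}{\tau_k}\le\frac{\beta M}2\,\Sigma\qquad\text{and}\qquad
\alpha_kg_k\le\frac1\mu\,\frac{d_k}{G_k+\tau_k}+\alpha_k\tau_kH_k .
\end{equation}
\end{proposition}

\begin{proof}
The function $V$ is $C^1$ and coercive. Near a point $\tilde w$ we have $1\le1+F-F^*\le\bar H$ for some constant $\bar H$. There, $\|\nabla V\|\ge\|\nabla F\|/\bar H$ and $|V-V(\tilde w)|\le|F-F(\tilde w)|$, and the two differences have the same sign. Hence, if $\varphi$ desingularizes $\pm F$ at $\tilde w$, then $\bar H\varphi$ desingularizes $\pm V$, since $\varphi'$ is non-increasing.

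The descent lemma and the concavity of the logarithm give \eqref{eq:descent} with
\[
\eta_{k+1}=-\frac{\alpha_k\langle\nabla F(\wv_k),\vv_k\rangle}{H_k},\qquad e_{k+1}=\frac{\beta\alpha_k^2\|\vv_k\|^2}{2H_k}.
\]
By Assumption~\ref{ass:SGD}(ii),
\[
d_k\ge\frac{\mu\alpha_kg_k^2}{H_k},\qquad
\E_k[\eta_{k+1}^2]\le\frac{M\alpha_k^2g_k^2}{H_k}\le\frac M\mu\,\alpha_kd_k,\qquad
b_k\le\frac{\beta M}2\alpha_k^2 .
\]
In particular $\eta_{k+1}$ is integrable, because $g_k^2\le2\beta H_k$. Since $\alpha_k\le\tau_k^2\le\tau_k$, we obtain \eqref{eq:noise} and the first part of \eqref{eq:Lya}. Finally, $G_k=g_k/H_k$, so that
\[
\frac{d_k}{G_k+\tau_k}\ge\frac{\mu\alpha_kg_k^2}{g_k+\tau_kH_k}\ge\mu\alpha_k(g_k-\tau_kH_k).\qedhere
\]
\end{proof}

\section{Consequences for generic SGD}\label{sec6}

\subsection{Summability of the gradient norms}

\begin{proposition}\label{prop:SGD}
Let Assumption~\ref{ass:SGD} hold.
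\begin{enumerate}
\item We have $\sum_k\alpha_kg_k<+\infty$ a.s.
\item Let the \KL{} property be two-sided and let $R\ge F^*$. There is $C_R$, depending only on $F$, $\mu$, $M$ and $R$, such that for all $t\ge0$,
\[
\Pb\Big(\sum_k\alpha_kg_k\one_{\{F(\wv_k)\le R\}}>C_R(1+\Sigma)(1+t)\Big)\le2e^{-t}.
\]
\item If, in addition, $\liminf_{\|w\|\to+\infty}\|\nabla F(w)\|>0$, there is $C$, depending only on $F$, $\mu$ and $M$, such that
\[
\E\Big[\sum_k\alpha_kg_k\Big]\le C\Big(\Sigma+H_0\exp\Big(\frac{\beta M}2\sum_k\alpha_k^2\Big)\Big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}
We sum \eqref{eq:Lya}, recalling that $\sum_k\alpha_k\tau_k=\Sigma$. Part (i) follows from Theorem~\ref{th:main}(i), since $(H_k)_{k\in\N}$ is a.s.\ bounded by Proposition~\ref{prop:RS}.

The sum in (ii) is at most $S_{R'}/\mu+e^{R'}\Sigma$, where $R'=\log(1+R-F^*)$. So (ii) follows from Theorem~\ref{th:main}(iii), with $\bar b=\beta M\Sigma/2$, and Markov's inequality.

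For (iii), choose $R\ge F^*$ and $\gamma>0$ such that $\|\nabla F\|\ge\gamma$ on $\{F>R\}$. Integrating (ii), the indices with $F(\wv_k)\le R$ contribute at most $3C_R(1+\Sigma)$. The others contribute at most $\gamma^{-1}\sum_k\alpha_k\E[g_k^2]$. By the descent lemma,
\[
\E[H_{k+1}]\le(1+\beta M\alpha_k^2/2)\,\E[H_k]-\mu\alpha_k\E[g_k^2].
\]
Dividing by $\prod_{j\le k}(1+\beta M\alpha_j^2/2)$ and summing gives $\mu\sum_k\alpha_k\E[g_k^2]\le H_0\exp(\frac{\beta M}2\sum_k\alpha_k^2)$. Since $H_0\ge1$, this proves (iii).
\end{proof}

For non-increasing step-sizes, the condition $\sum_k\alpha_k^{3/2}<+\infty$ is necessary in Proposition~\ref{prop:SGD}(i), and the term $\Sigma$ in (iii) has the right order.

\begin{example}
Let $F(w)=w^2/2$ on $\R$, $\wv_0=1$ and $\vv_k=\wv_k+\xi_k$, with independent standard Gaussian variables $\xi_k$. Let $\alpha_k\in(0,1]$ be non-increasing. The moments $s_k=\E[\wv_k^2]$ satisfy $s_{k+1}=(1-\alpha_k)^2s_k+\alpha_k^2$, whence $s_k\ge\alpha_k/2$ by induction. As $\wv_k$ is Gaussian, $\E[\wv_k^4]\le3s_k^2$, and H\"older's inequality gives $\E|\wv_k|\ge\sqrt{s_k/3}$. For $T_n=\sum_{k<n}\alpha_kg_k$ we deduce
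\[
\E[T_n]\ge\frac1{\sqrt6}\sum_{k<n}\alpha_k^{3/2},\qquad
\E[T_n^2]^{1/2}\le\sum_{k<n}\alpha_k\sqrt{s_k}\le\sqrt3\,\E[T_n].
\]
The Paley-Zygmund inequality yields $\Pb(T_n\ge\E[T_n]/2)\ge1/12$. Thus, if $\sum_k\alpha_k^{3/2}=+\infty$, then $\sum_k\alpha_kg_k=+\infty$ with probability at least $1/12$.
\end{example}

\subsection{Particular cases: convergence and complexity}

\begin{corollary}\label{cor:cv}
Let Assumption~\ref{ass:SGD} hold, with $\sum_k\alpha_k=+\infty$ and $\|\E_k[\vv_k]\|\le M'g_k$ for a constant $M'$. Then $(\wv_k)_{k\in\N}$ converges a.s.\ to a critical point of $F$.
\end{corollary}

\begin{proof}
The series $\sum_k\alpha_k\E_k[\vv_k]$ converges absolutely by Proposition~\ref{prop:SGD}(i). The martingale series $\sum_k\alpha_k(\vv_k-\E_k[\vv_k])$ converges a.s., since its conditional variances add up to at most $M\Sigma\sup_kH_k<+\infty$. So $(\wv_k)_{k\in\N}$ converges. The limit is critical, because $\sum_k\alpha_k=+\infty$ forces $\liminf_kg_k=0$.
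\end{proof}

Condition \eqref{eq:QMM} implies $\sum_k\alpha_k^{3/2}<+\infty$, by the Cauchy-Schwarz inequality and the convergence of $\sum_k\alpha_k(\sum_{i\le k}\alpha_i)^{-r}$. The converse fails for $\alpha_k\sim k^{-2/3}/\log k$. For SGD on coercive functions, Corollary~\ref{cor:cv} therefore allows more step-sizes than \cite{QMM}, and it does not require a \L ojasiewicz exponent.

A uniform bound on the weighted sum of gradient norms also gives a rate, as Josz \cite{Jos} showed for the deterministic gradient method.

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass:SGD}\textup{(i)--(ii)} hold, with $F$ as in Proposition~\ref{prop:SGD}\textup{(iii)}. There is $C'$, depending only on $F$, $\mu$, $M$ and $\wv_0$, such that $n\ge1$ iterations of \eqref{eq:SGD} with step-size $n^{-2/3}$ satisfy
\[
\frac1n\sum_{k<n}\E\|\nabla F(\wv_k)\|\le C'n^{-1/3}.
\]
\end{corollary}

\begin{proof}
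Use Proposition~\ref{prop:SGD}(iii) with $\bar\alpha_k=n^{-2/3}$ and $\alpha_k=\bar\alpha_k\one_{\{k<n\}}$. Then $\Sigma=1$ and $\sum_k\alpha_k^2\le1$.
\end{proof}

The classical rate for smooth functions is $n^{-1/4}$ \cite{GL}. Faster rates are known under a global \KL{} inequality \cite{FEHK}, which rules out non-optimal critical points. Corollary~\ref{cor:rate} allows saddle points and several local minima, with a constant that depends on the geometry of $F$. It does not ask $\E_k[\vv_k]$ to be small near critical points, so it also applies to some non-smooth problems.

\begin{example}
Let $f\colon\R^N\to\R$ be semi-algebraic, coercive and $\varrho$-weakly convex, with $\varrho>0$ and $\liminf_{\|w\|\to+\infty}\operatorname{dist}(0,\partial f(w))>0$. Suppose that $\E_k[\vv_k]\in\partial f(\wv_k)$ and $\E_k\|\vv_k\|^2\le M$. Following Davis and Drusvyatskiy \cite{DD}, consider the Moreau envelope $F(w)=\min_u\{f(u)+\varrho\|u-w\|^2\}$, and let $\hat w$ be the minimizer. The function $F$ is semi-algebraic and coercive. Its gradient is Lipschitz, and $\nabla F(w)=2\varrho(w-\hat w)\in\partial f(\hat w)$. This identity shows that $\|\nabla F\|$ stays away from $0$ at infinity. For $v\in\partial f(w)$, weak convexity gives $\langle v-\nabla F(w),w-\hat w\rangle\ge-\varrho\|w-\hat w\|^2$, that is, $\langle v,\nabla F(w)\rangle\ge\frac12\|\nabla F(w)\|^2$. Corollary~\ref{cor:rate} thus applies with $\mu=1/2$. On this class, the rate $n^{-1/4}$ of \cite{DD} for the stochastic subgradient method improves to $n^{-1/3}$.
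\end{example}

\section{Discussion and conclusion}\label{sec7}

The summability theorem of \cite{FRC} extends to processes whose limit value is random, provided that the gradient norm is increased by the noise scale. This correction cannot be reduced. With it, no finiteness assumption on the limit values is needed, and the asymptotic statement becomes, for two-sided \KL{} functions, a moment bound valid from the first iteration.

Two limitations remain. First, the constant $K$ involves the number of \KL{} intervals needed to cover $[\min V,R]$, which is finite but usually not explicit. Second, Theorem~\ref{th:main} is most useful when the noise has a small non-increasing envelope, as for decreasing step-sizes. For variance-reduced methods with a constant step-size, the natural noise scale can grow again as the process leaves a saddle point. Convergence of their iterates is not addressed here.

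\begin{thebibliography}{99}
\small

\bibitem{AJPT} F.~Atenas, A.~Jofr\'e, P.~P\'erez-Aros and D.~Torregrosa-Bel\'en, \emph{A proximal subgradient method for nonconvex stochastic optimization under the Kurdyka-\L ojasiewicz condition}, arXiv:2608.05460.

\bibitem{ABS} H.~Attouch, J.~Bolte and B.~F.~Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems}, Math. Program., 137 (2013), pp.~91--129.

\bibitem{Ben} M.~Bena\"im, \emph{On strict convergence of stochastic gradients}, arXiv:1610.03278.

\bibitem{BST} J.~Bolte, S.~Sabach and M.~Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.

\bibitem{DD} D.~Davis and D.~Drusvyatskiy, \emph{Stochastic model-based minimization of weakly convex functions}, SIAM J. Optim., 29 (2019), pp.~207--239.

\bibitem{DK} S.~Dereich and S.~Kassing, \emph{Convergence of stochastic gradient descent schemes for \L ojasiewicz-landscapes}, arXiv:2102.09385.

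\bibitem{DS} L.~E.~Dubins and L.~J.~Savage, \emph{A Tchebycheff-like inequality for stochastic processes}, Proc. Natl. Acad. Sci. USA, 53 (1965), pp.~274--275.

\bibitem{FEHK} I.~Fatkhullin, J.~Etesami, N.~He and N.~Kiyavash, \emph{Sharp analysis of stochastic optimization under global Kurdyka-\L ojasiewicz inequality}, Adv. Neural Inf. Process. Syst., 35 (2022).

\bibitem{FRC} J.-B.~Fest, A.~Repetti and E.~Chouzenoux, \emph{A stochastic use of the Kurdyka-\L ojasiewicz property: Investigation of optimization algorithms behaviours in a non-convex differentiable framework}, arXiv:2302.06447.

\bibitem{Gar} A.~M.~Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}, Benjamin, 1973.

\bibitem{GL} S.~Ghadimi and G.~Lan, \emph{Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM J. Optim., 23 (2013), pp.~2341--2368.

\bibitem{Haj} B.~Hajek, \emph{A maximal inequality for supermartingales}, Electron. Commun. Probab., 19 (2014), no.~55.

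\bibitem{Jos} C.~Josz, \emph{Global convergence of the gradient method for functions definable in o-minimal structures}, arXiv:2303.03534.

\bibitem{Kur} K.~Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier, 48 (1998), pp.~769--783.

\bibitem{Lou} A.~Louzi, \emph{Stochastic gradient descent revisited}, arXiv:2412.06070.

\bibitem{QMLM} J.~Qiu, B.~Ma, X.~Li and A.~Milzarek, \emph{A KL-based analysis framework with applications to non-descent optimization methods}, arXiv:2406.02273.

\bibitem{QMM} J.~Qiu, B.~Ma and A.~Milzarek, \emph{Convergence of SGD with momentum in the nonconvex case: A time window-based analysis}, arXiv:2405.16954.

\bibitem{RS} H.~Robbins and D.~Siegmund, \emph{A convergence theorem for non negative almost supermartingales and some applications}, in Optimizing Methods in Statistics, Academic Press, 1971, pp.~233--257.

\bibitem{Tad} V.~B.~Tadi\'c, \emph{Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema}, Stochastic Process. Appl., 125 (2015), pp.~1715--1755.

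\end{thebibliography}

\end{document}
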